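# STOCHASTIC PROGRAMMING WITH RECOURSE – THE NUMBER OF MOMENTS NEEDED

Claude

*Autonomous unpublished manuscript*

We determine, up to a logarithmic factor, how accurately the optimal value of a two-stage linear program can be bounded from the best $k$ generalized moments fixed in advance. The data are bounded, the dual polyhedra are uniformly bounded, and the second-stage costs and both matrices range over a semialgebraic set. The rate is $k^{-1/\kappa}$, where $\kappa$ is given by an explicit geometric formula (Theorem 1). The lower bound requires freely varying right-hand sides and an interiority condition on the first-stage objective. The exponent $1/\kappa$ always equals $\frac12+\frac1d$ or $\frac1s$, with integers $d\ge1$, $s\ge2$. Minimax solutions attain the same accuracy, and outside one borderline case no decision rule based on $k$ moments has a better exponent. Simple recourse, fixed recourse and estimated moments are treated in Theorems 2–4.

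*Key words:* Stochastic Programming, Minimax Approach, Moment Problem, Estimation, Hadwiger Invariants, Approximate Rank.

## 1. Introduction

In the minimax approach, the distribution of the random coefficients enters a stochastic program only through finitely many moments. A stability study tells us what is lost by estimating these moments. It does not tell us what is lost by using only them, or how many are needed.

Consider the program

$$\text{maximize}\quad f(x;F)=E_F\{c^{\mathrm T}x-\varphi(x;z)\}\quad\text{on the set }\mathscr X, \tag{1}$$

with optimal value $f^*(F)$. Here $z=(\theta,b)$, $\theta=(q,W,A)$, the matrix $A$ is of type $(m,n)$, and

$$\varphi(x;z)=\min\{q^{\mathrm T}v: Wv=Ax-b,\ v\ge0\}=\max_{\pi\in\Pi_\theta}\pi^{\mathrm T}(Ax-b),\qquad \Pi_\theta=\{\pi:W^{\mathrm T}\pi\le q\}. \tag{2}$$

Of $F$ we know only that it is carried by a given set $Z$. Assume

(i) $\mathscr X\subset\mathbb R^n$ is compact and convex with nonempty interior (equality constraints have been eliminated).

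(ii) $Z$ is a bounded Borel subset of $\Theta\times\mathbb R^m$, where $\Theta$ is bounded and semialgebraic. The sets $\Pi_\theta$, $\theta\in\Theta$, are nonempty and uniformly bounded, and at least one of the sets $A^{\mathrm T}\Pi_\theta$ is not a single point.

The last condition merely excludes recourse functions that are affine in $x$.

For a Borel mapping $g:Z\to\mathbb R^k$, let $\mathscr F_\eta$ be the set of distributions on $Z$ with $E_Fg=\eta$. A *minimax solution* [24] maximizes $\inf_{F\in\mathscr F_\eta}f(x;F)$ on $\mathscr X$. The moments also give an interval that contains $f^*(F)$ [10]. Its largest possible length is

$$\Delta(g)=\sup_{\eta:\,\mathscr F_\eta\neq\emptyset}\Big[\max_{x\in\mathscr X}\sup_{F\in\mathscr F_\eta}f(x;F)-\max_{x\in\mathscr X}\inf_{F\in\mathscr F_\eta}f(x;F)\Big]. \tag{3}$$

Every minimax solution is $\Delta(g)$-optimal for every $F\in\mathscr F_\eta$.

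Dupačová [10] formulated this approach for arbitrary $g$ and proved asymptotic normality of minimax solutions with estimated moments. In her study, as in [3, 7], the mapping $g$ is given. We allow the best $g$ and ask two questions:

I. How short can the interval (3) be made with $k$ moments?

II. How close to optimal can a decision based on $k$ moments be?

For $l$ random right-hand sides, the usual estimates for joint power moments or for cell probabilities give an error of order $k^{-1/l}$. Limitations of power moments in decision problems are studied in [5, 20]. Question I is related to Kolmogorov widths in the uniform norm. For one variable, the order $k^{-3/2}$ goes back to Gluskin [12]; see also Kashin [15]. For several variables, $L_2$-widths of ridge functions are estimated in [22] and $L_1$-widths of convex functions in [17]. Question II is related to the bounds of [6] for nonadaptive statistical queries, where the answers are inexact and the dimension grows. We know of no earlier determination of the rate for a general program (1).

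The answer depends on how the second stage couples the rows of $A$.

**Example.** Put $y=Ax-b$ and compare the simple recourse penalty $\sum_i y_i^+$ with the bottleneck penalty $\max_i y_i^+$. Let $b$ be random, let the random entries of $A$ range over a box, and let the nonrandom columns of $A$ have rank $m$. Under the assumptions of Theorem 1, the best interval has length $k^{-\alpha}$ up to a logarithmic factor, with $\alpha$ as follows.

Table 1

| Random entries of $A$ | $\sum_i y_i^+$ | $\max_i y_i^+$ |
|---|---|---|
| none | $3/2$ | $1/2+1/m$ |
| one column | $3/4$ | $1/2+1/(2m+2)$ |
| $r\ge2$ columns | $1/r$ | $1/r$ |
| $r\ge2$ in each row, no two in one column | $1/r$ | $1/(mr)$ |

Under the assumptions of Theorem 1, we answer Question I up to a logarithmic factor, and Question II likewise except in one case described below.

Several ideas are borrowed. The invariants in the formula are Hadwiger's [13]; their connection with Fourier transforms of polytopes appears in [19]. Repeated use of the divergence theorem along flags is as in [8]. Piecewise linear functions that cannot be split into functions of fewer variables are studied in [18], and our difference operators are familiar from box splines [4]. Keeping low frequencies and compressing the others at random follows [2, 15]. The rank estimates are of the type used in [1, 11].

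## 2. General theorem

For a polytope $P$, let $\operatorname{lin}P$ be the linear space parallel to its affine hull, and let $P^u$ be the face on which $u^{\mathrm T}p$ is maximal. Let $u_1,\dots,u_j$ be orthonormal and $\operatorname{lin}P\subset\operatorname{span}(u_1,\dots,u_j)$. For $j=1$, define $H(P;u_1)$ as the length of $P$. For $j\ge2$, put

$$H(P;u_1,\dots,u_j)=H(P^{u_j};u_1,\dots,u_{j-1})-H(P^{-u_j};u_1,\dots,u_{j-1}). \tag{1}$$

If (1) is nonzero, the two faces are distinct and, by induction, one of them has dimension $j-1$. Hence

$$H(P;u_1,\dots,u_j)\ne0\ \Longrightarrow\ \dim P=j. \tag{2}$$

We call a polytope $P$ of dimension $j\ge1$ *essential* if $H(P;u_1,\dots,u_j)\neq0$ for some orthonormal basis of $\operatorname{lin}P$. Segments are essential, and a polygon is essential if and only if it is not centrally symmetric.

Let $\mathscr P$ be the family of polytopes $A^{\mathrm T}\Pi_\theta^{\,y}$, $\theta\in\Theta$, $y\in\mathbb R^m$. It contains all subdifferentials $\partial_x\varphi(x;z)$. Put

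$$\Gamma_j=\bigcup\{\operatorname{lin}P:\ P\in\mathscr P\text{ essential},\ \dim P=j\},\qquad D_j=\dim\Gamma_j .$$

These sets have first-order definitions and are therefore semialgebraic. With maxima taken over those $j$ for which $\Gamma_j\ne\emptyset$, define

$$s=\max_j(D_j-j),\qquad \kappa=\max\Big\{s,\ \max_j\frac{2D_j}{j+2}\Big\},\qquad \kappa'=\max\Big\{s,\ \frac{2(s+1)}3,\ \max_j\frac{2j}{j+2}\Big\}. \tag{3}$$

By assumption (ii), $\Gamma_1\neq\emptyset$, so $\kappa\ge2/3$. Elementary comparisons give the following.

- If $s\ge2$, then $\kappa=\kappa'=s$.
- If $s\le1$, then $1/\kappa=\frac12+\frac1d$. Here $d$ is the largest of the numbers $j$ with $D_j=j$ and $2j+2$ with $D_j=j+1$.
- We have $\kappa'=\kappa$, except possibly when $s=1$ and $D_j=j+1$ for some $j\ge2$. In that case $4/3\le\kappa'\le\kappa<2$.

**Theorem 1.** *Assume* (i) *and* (ii). *There is a constant $C$, depending only on the program, with the following property.*

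(A) *For every $k\ge2$ there is a Borel mapping $g:Z\to\mathbb R^k$ with finitely many values such that*
$$\Delta(g)\le Ck^{-1/\kappa}(\log k)^C .$$

*Assume in addition:*

(iii) *For some $x_0\in\operatorname{int}\mathscr X$ and $\delta>0$, the set $Z$ contains all $(\theta,b)$ with $\theta\in\Theta$ and $|b-Ax_0|\le\delta$.*

(iv) *The vector $c$ lies in the relative interior of $\mathscr G=\operatorname{conv}\bigcup_{\theta\in\Theta}A^{\mathrm T}\Pi_\theta$.*

*Then $C$ can be chosen so that, for every $k\ge1$ and every Borel mapping $g:Z\to\mathbb R^k$:*

(B) *There are finitely supported distributions $F,F'$ on $Z$ with $E_Fg=E_{F'}g$ and*
$$f^*(F)-f^*(F')\ge C^{-1}k^{-1/\kappa}.$$
*In particular, $\Delta(g)\ge C^{-1}k^{-1/\kappa}$.*

(C) *There are finitely supported distributions $F,F'$ on $Z$ with $E_Fg=E_{F'}g$ such that no $x\in\mathscr X$ is $C^{-1}k^{-1/\kappa'}$-optimal for both.*

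**Proof.** The signs $\lesssim$ and $\gtrsim$ hide constants that depend only on the program. Each $\varphi(\cdot\,;z)$ is a maximum of boundedly many affine functions with bounded coefficients. We use semialgebraic choice and $C^1$ cell decomposition [9], together with two further published results.

*Covering* [23, Chapter 5]. Let $\Gamma$ be semialgebraic of dimension $D$. There is $C_\Gamma$ such that, for $0<r\le R$, the intersection of $\Gamma$ with any ball of radius $R$ can be covered by $C_\Gamma(R/r)^D$ balls of radius $r$.

*Random projection* [14]. Given $N\ge2$ vectors in a Euclidean space and $0<\vartheta<1$, there is a linear map into a space of dimension $O(\vartheta^{-2}\log N)$ that changes each of their inner products $a^{\mathrm T}a'$ by at most $\vartheta|a||a'|$.

(a) *Iterated jumps.* Let $\phi$ be continuous and affine on each cell of a finite arrangement of hyperplanes. For orthonormal $u_1,\dots,u_j$, define

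$$J_1\phi(x)=\phi'(x;u_1)+\phi'(x;-u_1),\qquad J_i\phi(x)=\lim_{t\downarrow0}\,[J_{i-1}\phi(x+tu_i)-J_{i-1}\phi(x-tu_i)].$$

These functions are constant on the relatively open cells. The operators $J_i$ are linear and commute with translations.

If $\phi$ is convex, then $\partial\phi(x+tu)=(\partial\phi(x))^u$ for small $t>0$. By induction,

$$J_i\phi(x)=H(\partial\phi(x);u_1,\dots,u_i)\quad\text{whenever }\operatorname{lin}\partial\phi(x)\subset\operatorname{span}(u_1,\dots,u_i). \tag{4}$$

(b) *Fourier coefficients.* After rescaling, $\mathscr X$ lies in the unit ball. Fix $\chi\in C_c^\infty((-\pi,\pi)^n)$ equal to $1$ on $\mathscr X$. Let $a_z(\xi)$, $\xi\in\mathbb Z^n$, be the Fourier coefficients of $\chi\phi$, where $\phi=\varphi(\cdot\,;z)$.

Use the arrangement of all hyperplanes on which two affine pieces of $\phi$ with different slopes agree. Consider chains $\mathbb R^n=L_0\supset L_1\supset\dots\supset L_j$ of flats of this arrangement, with $\operatorname{codim}L_i=i$. Let $u_i$ be a unit normal to $L_i$ within $L_{i-1}$, and put $E_i=\operatorname{span}(u_1,\dots,u_i)$, $E_0=\{0\}$. Call the chain *active* if, for each $1\le i\le j$, the function $J_i\phi$ does not vanish almost everywhere on $L_i$. The chain with $j=0$ is active.

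At almost every $x\in L_i$, each hyperplane of the arrangement through $x$ contains $L_i$. Thus $\operatorname{lin}\partial\phi(x)\subset E_i$. By (2) and (4), every active chain satisfies

$$E_i\subset\Gamma_i,\qquad 1\le i\le j. \tag{5}$$

Write $d_i=\max\{1,\operatorname{dist}(\xi,E_i)\}$. We claim that, uniformly in $z$,

$$|a_z(\xi)|\lesssim\max_{\text{active chains}}\ d_0^{-1}\,(d_0d_1\cdots d_{j-1})^{-1}\,d_j^{-2n}. \tag{6}$$

For $i\ge1$, put $I_i(\chi)=\int_{L_i}\chi\,J_i\phi\,e^{-\mathrm i\xi^{\mathrm T}x}$, integrating with respect to Lebesgue measure on $L_i$. This integral is bounded. If $d_i>1$, let $e$ be the unit vector along the component of $\xi$ parallel to $L_i$. The divergence theorem on the cells of $L_i$ gives

$$\mathrm i\,d_i\,I_i(\chi)=I_i(\partial_e\chi)+\sum_{L_{i+1}\subset L_i}(e^{\mathrm T}u_{i+1})\,I_{i+1}(\chi).$$

Only active extensions of the chain contribute to the sum. Using the identity $2n$ times, we get

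$$|I_i(\chi)|\lesssim d_i^{-2n}+d_i^{-1}\sum_{L_{i+1}}\max_{l<2n}|I_{i+1}(\partial_e^l\chi)| .$$

The same integration by parts in $\mathbb R^n$ applies first to $\phi$, and then to $\partial_e\phi$, whose jump across $L_1$ is $(e^{\mathrm T}u_1)J_1\phi$. It gives

$$|a_z(\xi)|\lesssim d_0^{-2n-1}+d_0^{-2}\sum_{L_1}\max_{\tilde\chi}|I_1(\tilde\chi)|,$$

where $\tilde\chi$ runs over derivatives of $\chi$ of bounded order in unit directions. Iteration proves (6). The constants involve only the number of flats, the bounds on the coefficients of $\phi$, and $\chi$. They do not involve the angles of the arrangement.

(c) *Proof of* (A). For each $z$ and $\xi$, choose a chain attaining the maximum in (6). Assign to $\xi$ the *type* $(j;R_1,\dots,R_{j+1})$, where $R_{i+1}$ is the power of two with $R_{i+1}\le d_i<2R_{i+1}$. Put $\rho_i=R_i/R_{i+1}\ge1$ and $R=R_{j+1}$.

For fixed $z$, the number of frequencies of a given type is $\lesssim R_1\cdots R_jR^{n-j}$. By (6), their coefficients satisfy

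$$\sum|a_z(\xi)|\lesssim R_1^{-1},\qquad \sum|a_z(\xi)|^2\lesssim R^{-3n}\prod_{i\le j}\rho_i^{-i-2}. \tag{7}$$

In particular, the Fourier series converges absolutely. By (5), these frequencies belong to the set

$$\Xi=\{\xi\in\mathbb Z^n:\ |\xi|\le2R_1,\ \operatorname{dist}(\xi,\Gamma_i)\le2R_{i+1}\text{ for }i\le j\},$$

which does not depend on $z$. By the covering theorem for $\Gamma_i$, the part of $\Xi$ in a ball of radius $3R_i$ can be covered by $\lesssim\rho_i^{D_i}$ balls of radius $3R_{i+1}$. Applying this for $i=1,\dots,j$ in turn gives

$$M:=|\Xi|\lesssim R^n\prod_{i\le j}\rho_i^{D_i}. \tag{8}$$

Let $\varepsilon>0$ be small. Choose an $\varepsilon$-net in $\mathscr X$. Partition $Z$ into Borel classes on each of which $\varphi(\cdot\,;z)$ varies by at most $\varepsilon$ in the uniform norm on $\mathscr X$, and choose one point in each class. Both finite sets can be taken of size polynomial in $1/\varepsilon$. We approximate the resulting finite matrix $(\varphi(x;z))$ entrywise.

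By (7), the types with $R_1>1/\varepsilon$ contribute $\lesssim\varepsilon\log^n(1/\varepsilon)$ in total. There are $\lesssim\log^{n+1}(1/\varepsilon)$ other types.

The real part of the contribution of one type is the inner product of a vector in $\mathbb R^{2M}$ that depends on $x$ with one that depends on $z$. By (7) and (8), the product of their squared norms is

$$\lesssim Y:=R^{-2n}\prod_{i\le j}\rho_i^{D_i-i-2}.$$

We may keep this contribution exactly or use a random projection; if it is at most $\varepsilon$, we discard it. It is therefore within $\varepsilon$ of a matrix of rank $\lesssim\min\{M,Y\varepsilon^{-2}\}\log(1/\varepsilon)$.

We claim that this minimum is $\lesssim\varepsilon^{-\kappa}$. If $\kappa\ge2$, then $D_i-i\le\kappa$ gives $Y\le R_1^{\kappa-2}\le\varepsilon^{2-\kappa}$. If $\kappa<2$, put $T=\prod_i\rho_i^{i+2}$. Since $D_i\le\kappa(i+2)/2$, we have $M\lesssim R^nT^{\kappa/2}$ and $Y\le R^{-2n}T^{\kappa/2-1}$. Consequently,

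$$\min\{M,Y\varepsilon^{-2}\}\le M^{1-\kappa/2}(Y\varepsilon^{-2})^{\kappa/2}\lesssim R^{n(1-3\kappa/2)}\varepsilon^{-\kappa}\le\varepsilon^{-\kappa}.$$

Sum over the types and extend the factors of the resulting matrix from the two finite sets. We obtain $a:\mathscr X\to\mathbb R^k$ and a Borel mapping $g:Z\to\mathbb R^k$ with finitely many values such that

$$k\lesssim\varepsilon^{-\kappa}\log^{n+2}(1/\varepsilon),\qquad \sup_{x,z}|\varphi(x;z)-a(x)^{\mathrm T}g(z)|\lesssim\varepsilon\log^{n+1}(1/\varepsilon).$$

The number $\Delta(g)$ is at most twice the last supremum. Choosing $\varepsilon$ in terms of $k$ proves (A).

(d) *Consequences of accurate moments.* Now assume (iii) and (iv), translate so that $x_0=0$, and put $V=\operatorname{span}(1,g_1,\dots,g_k)$. All distributions in the rest of the proof are finitely supported.

We first show that any point near $0$ can be made optimal. Let $p$ be a vertex of some $A^{\mathrm T}\Pi_\theta$. Take a short vector $w$ that exposes $p$, and put $b=-Aw$. Then $(\theta,b)\in Z$, and $\varphi(\cdot\,;\theta,b)$ is affine near $0$ with gradient $p$.

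By (iv), the convex hull of finitely many such vertices contains a neighborhood of $c$ in $\operatorname{aff}\mathscr G$. Let $B\subset\mathscr X$ be a ball around $0$ on which all the corresponding functions are affine. Since $\mathscr G$ is bounded, there is a fixed $\lambda\in(0,1)$ such that $(c-\lambda p')/(1-\lambda)$ lies in that hull for every $p'\in\mathscr G$. Taking for $p'$ a subgradient of $E_\mu\varphi$ at $x$, we obtain:

($*$) For every distribution $\mu$ and every $x\in B$, there is $\mu_0$ such that $E_{\mu_0}\varphi$ is affine on $B$ and $x$ is optimal for $(1-\lambda)\mu_0+\lambda\mu$.

Next we need a separation principle. Suppose that functions $h_1,h_2$ on $Z$ satisfy $E_{\mu'}h_1\le E_\mu h_2$ whenever $\mu$ and $\mu'$ agree on $V$. Then $h_1\le v\le h_2$ for some $v\in V$. On a finite subset of $Z$ this is Farkas' lemma, because $1\in V$. If the subset is large enough for restriction to be injective on $V$, the set of solutions $v$ is compact. The finite intersection property gives the general case.

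Let $\mu,\mu'$ agree on $V$. Then $F=(1-\lambda)\mu_0+\lambda\mu$ and $F'=(1-\lambda)\mu_0+\lambda\mu'$ have equal moments.

Suppose that equal moments always imply $|f^*(F)-f^*(F')|\le\varepsilon$. Use ($*$) to make $x\in B$ optimal for $F'$. Then

$$\varepsilon\ge f(x;F)-f(x;F')=\lambda\,[E_{\mu'}\varphi(x;z)-E_\mu\varphi(x;z)].$$

By separation, for every $x\in B$ there is $v\in V$ with

$$|v(z)-\varphi(x;z)|\le\varepsilon/\lambda\quad\text{on }Z. \tag{9}$$

Suppose instead that any two distributions with equal moments have a common $\varepsilon$-optimal solution. Let $x\pm u\in B$. Use ($*$) to make $x$ optimal for $(F+F')/2$, and let $\hat x$ be $\varepsilon$-optimal for both $F$ and $F'$. Then

$$f(x+u;F)+f(x-u;F')\le f(\hat x;F)+f(\hat x;F')+2\varepsilon\le f(x;F)+f(x;F')+2\varepsilon .$$

The affine terms cancel. By separation, there is $v\in V$ with

$$\varphi(x;z)-\varphi(x-u;z)-\varepsilon/\lambda\ \le\ v(z)\ \le\ \varphi(x+u;z)-\varphi(x;z)+\varepsilon/\lambda\quad\text{on }Z. \tag{10}$$

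(e) *A family of bumps.* Fix $j$ with $\Gamma_j\ne\emptyset$ and write $D=D_j$. To each $\xi\in\Gamma_j$ assign, semialgebraically, a triple $(\theta,y,U)$ with these properties:

- $|y|\le\delta/2$;
- $P=A^{\mathrm T}\Pi_\theta^{\,y}$ has dimension $j$, and $\xi\in\operatorname{lin}P$;
- the columns of the $(n,j)$-matrix $U$ form an orthonormal basis of $\operatorname{lin}P$ for which $H\ne0$.

Restrict to a $D$-dimensional cell on which this assignment is $C^1$, and parametrize the cell by a cube. Since $U(\xi)U(\xi)^{\mathrm T}\xi=\xi$, the map $(\xi,\omega)\mapsto U(\xi)\omega$ has rank at least $D$ at $(\xi,U(\xi)^{\mathrm T}\xi)$. Its $j$ derivatives in $\omega$ are independent. Complete them to $D$ independent derivatives by $D-j$ coordinates of the cube, and freeze the other coordinates.

We obtain a cube $\mathscr T\subset\mathbb R^{D-j}$ and a ball $O\subset\mathbb R^j$ such that

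$$(\tau,\omega)\mapsto U_\tau\omega\quad\text{is bi-Lipschitz on }\mathscr T\times O. \tag{11}$$

If $D=j$, then $\mathscr T$ is a point of mass one. A semialgebraic function is continuous on a dense open set. By passing to a subcube, we may therefore assume that the semialgebraic choices made below are continuous and bounded, and that the positive ones are bounded away from zero. We may also fix a unit vector $e$ with $U_\tau^{\mathrm T}e\neq0$ on $\mathscr T$.

Put $z(\tau,t)=(\theta,AUt-y)$ for $t\in\mathbb R^j$, and $\sigma_\tau(t)=\max_{p\in P}p^{\mathrm T}Ut$. For this scenario, $Ax-b=y+A(x-Ut)$. When $x$ and $t$ are small, the maximum in (1.2) is thus attained on $\Pi_\theta^{\,y}$. Hence there is $r>0$ such that, for $|x|,|t|\le3r$, we have $x\in B$, $z(\tau,t)\in Z$ and

$$\varphi(x;z(\tau,t))=\sigma_\tau(U_\tau^{\mathrm T}x-t)+\ell_\tau(x), \tag{12}$$

where $\ell_\tau$ is affine and does not depend on $t$.

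The function $\sigma_\tau$ is affine on the cells of an arrangement of hyperplanes $\nu^\perp$, whose unit normals $\nu$ span $\mathbb R^j$. On each line that is an intersection of these hyperplanes, choose a unit vector $w$; for $j=1$ the line is $\mathbb R$. Let $S_w$ denote the shift by $w$, and define

$$\beta_\tau(t)=\prod_w(S_w-I)^2\sigma_\tau(t)=\sum_a\alpha_a\,\sigma_\tau(t+a).$$

The sum is finite, and $\sum_a\alpha_a=0$.

*The function $\beta_\tau$ has compact support.* Take a ball around $t$, of fixed radius, that contains all the points $t+a$. If $|t|$ is large, the normals of the hyperplanes meeting this ball do not span $\mathbb R^j$. One of the vectors $w$ is therefore parallel to all these hyperplanes. Inside the ball, $\sigma_\tau$ is affine along $w$, so $\beta_\tau(t)=0$. After passing to a subcube, the supports are uniformly bounded.

*The function $\beta_\tau$ is not zero.* Use the operator $J_j$ for the standard basis of $\mathbb R^j$. By (2) and (4), $J_j\sigma_\tau$ is nonzero at $0$ and vanishes elsewhere. Hence $J_j\beta_\tau$ is a product of nontrivial differences applied to a point mass. The result is nonzero, since its Fourier transform is a nonzero multiple of $\prod_w(e^{\mathrm iw^{\mathrm T}\omega}-1)^2$.

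Let $h>0$ be small and put $\Omega=\mathscr T\times\{|t|\le2r\}$. For a function $v$ on $Z$, define a function on $\Omega$ by

$$(\Lambda_hv)(\tau,t)=\sum_a\alpha_a\,v(z(\tau,t-ha)).$$

Then $\dim\Lambda_hV\le k+1$. By (12) and homogeneity of $\sigma_\tau$,

$$\Lambda_h\varphi(x;\cdot)(\tau,t)=h\,\beta_\tau\big((U_\tau^{\mathrm T}x-t)/h\big),\qquad |x|\le 2r. \tag{13}$$

(f) *A rank inequality, and the proof of* (B). Let $\gamma_\tau$ be either $\beta_\tau$ or its derivative in the direction $U_\tau^{\mathrm T}e$. In both cases the functions $\gamma_\tau$ are nonzero in $L_2$, uniformly bounded, and have uniformly bounded supports.

Fix a Schwartz function $\psi\ne0$ on $\mathbb R^j$ with $\hat\psi\ge0$ supported in $O$. For $|x|\le r$, put

$$G_x(\tau,t)=\gamma_\tau\Big(\frac{U_\tau^{\mathrm T}x-t}{h}\Big),\qquad K_x(\tau,t)=(\gamma_\tau*\psi)\Big(\frac{U_\tau^{\mathrm T}x-t}{h}\Big).$$

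The functions $\gamma_\tau*\psi$ decay rapidly, uniformly in $\tau$. In $L_2(\Omega)$, for small $h$,

$$\langle G_x,K_x\rangle=a_0h^j,\qquad a_0=(2\pi)^{-j}\int_{\mathscr T}\!\int|\hat\gamma_\tau|^2\hat\psi\,d\omega\,d\tau>0.$$

Positivity holds because each $\hat\gamma_\tau$ is entire and nonzero. Moreover, $\|K_x\|_1\lesssim h^j$ and $\|G_x\|_2^2\lesssim h^j$.

Define $\mathscr K\phi=\int_{|x|\le r}K_x\phi(x)\,dx$ for $\phi\in L_2$ supported in $\{|x|\le r\}$. Plancherel's theorem in $t$ gives

$$\|\mathscr K\phi\|_2^2\lesssim h^j\int_{\mathscr T}\!\int_O|\hat\phi(-U_\tau\omega/h)|^2\,d\omega\,d\tau .$$

Take $\chi\in C_c^\infty$ equal to $1$ on $\{|x|\le r\}$. Then $|\hat\phi|^2\lesssim|\hat\phi|^2*|\hat\chi|$. By (11), the set of $(\tau,\omega)$ for which $U_\tau\omega/h$ lies in a given unit ball has measure $\lesssim h^D$. Since $\hat\chi$ decays rapidly, the double integral is $\lesssim h^D\|\phi\|_2^2$. Thus $\|\mathscr K\|^2\lesssim h^{j+D}$.

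Suppose that for every $|x|\le r$ there is a bounded $v_x\in\Lambda_hV$ with

$$|\langle v_x-G_x,K_x\rangle|\le a_0h^j/2,\qquad\|v_x\|_2^2\le Q. \tag{14}$$

Let $\mathrm{pr}$ be the orthogonal projection of $L_2(\Omega)$ onto the complex span of the bounded elements of $\Lambda_hV$. By (14), $\|\mathrm{pr}\,K_x\|_2^2\gtrsim h^{2j}/Q$. On the other hand,

$$\int_{|x|\le r}\|\mathrm{pr}\,K_x\|_2^2\,dx=\|\mathrm{pr}\,\mathscr K\|_{\mathrm{HS}}^2\le(k+1)\|\mathscr K\|^2.$$

Therefore

$$k+1\gtrsim h^{j-D}/Q. \tag{15}$$

Now assume (9). Take $\gamma_\tau=\beta_\tau$ and $v_x=h^{-1}\Lambda_hv$, and write $\vartheta=\varepsilon/h$. By (13), $|v_x-G_x|\lesssim\vartheta$. If $\vartheta$ is at most a small constant $\vartheta_0$, then (14) holds with $Q\lesssim h^j+\vartheta^2$.

The choices $h=\varepsilon^{2/(j+2)}$ and $h=\varepsilon/\vartheta_0$ in (15) give, for small $\varepsilon$,

$$k+1\gtrsim\varepsilon^{-2D/(j+2)}\qquad\text{and}\qquad k+1\gtrsim\varepsilon^{-(D-j)} .$$

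Maximizing over $j$ yields $k+1\gtrsim\varepsilon^{-\kappa}$. This is impossible for $\varepsilon=C^{-1}k^{-1/\kappa}$ with $C$ large, which proves (B).

(g) *Decisions: two bounds.* Assume (10) and take $u=\delta_1he$, with $0<\delta_1<1$. If $\varphi(\cdot\,;z)$ is affine on $[x-u,x+u]$, then $v(z)/|u|$ differs from $\partial_e\varphi(x;z)$ by at most $\varepsilon/(\lambda|u|)$. For every $z$ we have $|v(z)|/|u|\lesssim1+\varepsilon/|u|$.

Let $\gamma_\tau$ be the derivative of $\beta_\tau$, and put $v_x=|u|^{-1}\Lambda_hv$. By (12) and (13),

$$|v_x-G_x|\lesssim\vartheta/\delta_1+\mathbf 1_{N_x}. \tag{16}$$

Here $N_x$ is the set of $(\tau,t)\in\Omega$ such that $|\nu^{\mathrm T}(U_\tau^{\mathrm T}x-t+ha)|\le\delta_1h$ for some $\nu$ and $a$. For each $\tau$, it is a union of boundedly many slabs. Hence $N_x$ has measure $\lesssim\delta_1h$, and $\int_{N_x}|K_x|\lesssim\delta_1h^j$.

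Fix $\delta_1$ small, and then $\vartheta_0$ small. For $\vartheta\le\vartheta_0$, condition (14) holds with $Q\lesssim h+\vartheta^2$. The choices $h=\varepsilon/\vartheta_0$ and $h=\varepsilon^{2/3}$ in (15) give

$$k+1\gtrsim\varepsilon^{-(D-j)}\qquad\text{and}\qquad k+1\gtrsim\varepsilon^{-2(D-j+1)/3}. \tag{17}$$

(h) *Decisions: avoiding the slabs.* Fix one $\tau$, omit it from the notation, and keep $\gamma$ as in (g). Choose $t_0$ such that $\gamma(t_0)\neq0$ and none of the numbers $\nu^{\mathrm T}(t_0+a)$ vanishes. Choose $\delta_1\in(0,1)$ and $L$ such that all these numbers have absolute values in $[4\delta_1,L/2]$, and such that $\gamma$ is supported in $\{|t|<L/2\}$.

There are $\gtrsim h^{-j}$ points $p\in L\mathbb Z^j$ with $h|p|\le r/2$. Apply the pigeonhole principle to the residues of the numbers $\nu^{\mathrm T}p$ modulo $L$. We obtain a subset $\mathscr M$ with $|\mathscr M|\gtrsim h^{-j}$ such that

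$$\operatorname{dist}(\nu^{\mathrm T}(p-p'),L\mathbb Z)\le2\delta_1\qquad\text{for all }p,p'\in\mathscr M\text{ and all }\nu .$$

It follows that $|\nu^{\mathrm T}(t_0+a+p-p')|\ge2\delta_1$ for all $\nu$ and $a$. Thus, for $x=hU(t_0+p)$, the point $(\tau,hp')$ lies outside $N_x$.

Consider the matrix with entries $v_{hU(t_0+p)}(\tau,hp')$, $p,p'\in\mathscr M$. It has rank at most $k+1$. By (16), it differs entrywise by $O(\vartheta)$ from

$$\big(\gamma(t_0+p-p')\big)_{p,p'}=\gamma(t_0)I .$$

The rank of a matrix is at least its squared trace divided by its squared Hilbert–Schmidt norm. For small $\vartheta$, this gives $k+1\gtrsim\min\{h^{-j},\vartheta^{-2}\}$. With $h=\varepsilon^{2/(j+2)}$ we obtain

$$k+1\gtrsim\varepsilon^{-2j/(j+2)} .$$

Together with (17), maximization over $j$ gives $k+1\gtrsim\varepsilon^{-\kappa'}$ for small $\varepsilon$. This proves (C). $\square$

**Remark 1.** Assertion (C) applies to every rule whose input is $E_Fg$. This includes fitting a parametric family by the method of moments and solving the fitted program. Randomization does not help, because $f(\cdot\,;F)$ is concave. The assertion does not apply when further moments may be chosen after the first ones have been observed.

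**Remark 2.** When $\kappa'<\kappa$, the best exponent for decisions remains open. We have also not determined the correct power of the logarithm in (A). The constants may grow rapidly with the dimensions, and no claim is made about the cost of computing $g$.

## 3. Special cases

In Theorems 2 and 3 we compute the exponents under assumptions (i) and (ii). They give upper bounds, and also lower bounds when (iii) and (iv) hold. Three properties of essential polytopes will be used.

- *A zonotope of dimension at least two is not essential.* By (2.1), $H$ is additive under Minkowski addition. By (2.2), it vanishes on segments when $j\ge2$.
- *Every simplex of positive dimension is essential.* Take $u_j$ normal to a facet. The opposite face is a vertex, and induction applies.
- *Injective linear maps preserve essentiality and its absence.* Such a map carries the flag spanned by $u_1,\dots,u_j$ to another flag and matches the faces in (2.1). It multiplies all the lengths involved by the same factor.

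**Theorem 2.** *Assume that*
$$\varphi(x;z)=\sum_{i=1}^mq_i(a_i^{\mathrm T}x-b_i)^+,\qquad q_i>0,$$
*where $a_i^{\mathrm T}$ are the rows of $A$. Let $D$ be the dimension of the union of the lines spanned by all possible rows. Then*
$$\kappa=\kappa'=\max\{2D/3,\ D-1\}.$$
*In particular, for fixed $A$ the exponent $1/\kappa$ is $3/2$, whatever $m$ and $n$ are.*

**Proof.** Each $\Pi_\theta$ is a box, so all members of $\mathscr P$ are zonotopes. The essential ones are therefore segments. They are parallel to rows of $A$, and every nonzero row arises from an edge of the box. Thus $D_1=D$ and $\Gamma_j=\emptyset$ for $j\ge2$. Substitute in (2.3). $\square$

**Theorem 3.** *Let $W$ be fixed.*

(a) *Let $A$ be fixed, while $q$ and $b$ may be random. Let $d\le\operatorname{rank}A$ be the largest dimension of an essential member of $\mathscr P$. Then*
$$1/\kappa=1/\kappa'=\tfrac12+\tfrac1d .$$

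(b) *Let $q$ be fixed and $A=(A',A'')$. Suppose that $A'$ ranges over a full-dimensional box of $(m,r)$-matrices, $r\ge1$, and that $A''$ is fixed of rank $m$. Let $d$ be the largest dimension of an essential face of the dual polytope $\Pi$. For $r\ge2$, we have $\kappa=\kappa'=r$. For $r=1$,*
$$\kappa=\frac{2(d+1)}{d+2},\qquad\kappa'=\max\Big\{\frac43,\frac{2d}{d+2}\Big\}.$$

**Proof.** (a) The space parallel to a face of $\Pi_\theta$ is the orthogonal complement of a set of columns of $W$. There are finitely many such spaces. Hence each nonempty $\Gamma_j$ is a finite union of $j$-dimensional subspaces, and $D_j=j$.

(b) Every $A^{\mathrm T}$ is injective, so the essential members of $\mathscr P$ are the images of the essential faces of $\Pi$. Let $E$ be the space parallel to such a face, with $\dim E=j$. For $0\ne\pi\in E$, the vector $A''^{\mathrm T}\pi$ determines $\pi$, while $A'^{\mathrm T}\pi$ fills a set with nonempty interior in $\mathbb R^r$. Thus $D_j=j+r$.

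In both cases the assertion follows from (2.3). $\square$

**Remark 3.** For the bottleneck penalty, $\Pi$ is an $m$-dimensional simplex. Theorems 2 and 3 therefore give all entries of Table 1 except the last one.

For that entry, the fixed columns determine $\pi$ and there are $mr$ other columns, so $D_j\le j+mr$. If all components of $\pi$ are nonzero, these other $mr$ coordinates of $A^{\mathrm T}\pi$ vary freely. Hence $D_m=m+mr$ and $\kappa=mr$.

The table shows that every exponent $\frac12+\frac1d$, $d\ge1$, and every exponent $\frac1s$, $s\ge2$, occurs. By (2.3), the exponent $1/\kappa$ exceeds the exponent $\frac12$ of Monte Carlo sampling exactly when $s\le1$.

Finally, we return to estimated moments. Let $z^1,\dots,z^N$ be independent with distribution $F$ on $Z$. Let $y^N$ be the arithmetic mean of the vectors $g(z^\nu)$, and let $\hat x^N$ be a minimax solution for $\mathscr F_{y^N}$. With polynomially many moments, $\hat x^N$ has the familiar limit law of the solution based on the whole sample (see [16]). This law is centered at the solution of the true program.

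**Theorem 4.** *Assume* (i) *and* (ii), *and let $\mathscr X$ be a polyhedron. Let $f(\cdot\,;F)$ be twice differentiable at an optimal solution $x^*$, with gradient $f'$ and negative definite Hessian $f''$. Use the moments of Theorem* 1(A) *with $k\ge N^{\kappa+\epsilon}$, where $\epsilon>0$ is fixed. Then, in distribution,*
$$\sqrt N(\hat x^N-x^*)\ \to\ \arg\max_{u\in\mathscr C}\{\zeta^{\mathrm T}u+\tfrac12u^{\mathrm T}f''u\},\qquad\zeta\sim N\big(0,\operatorname{var}_F\nabla_x\varphi(x^*;z)\big).$$
*Here $\mathscr C$ is the part of the tangent cone of $\mathscr X$ at $x^*$ that is orthogonal to $f'$. The limit is normal if $\mathscr C$ is a subspace, as it is under strict complementarity.*

**Proof.** The empirical distribution $F_N$ belongs to $\mathscr F_{y^N}$. Hence $\hat x^N$ is $\Delta(g)$-optimal for $F_N$, and $N\Delta(g)\to0$. The rest is the convexity argument of [21].

Differentiability of the expectation implies that the convex function $\varphi(\cdot\,;z)$ is differentiable at $x^*$ for almost all $z$. Put

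$$\Psi_N(u)=N[f(x^*+u/\sqrt N;F_N)-f(x^*;F_N)],\qquad \Phi_N(u)=(\sqrt Nf'+\zeta_N)^{\mathrm T}u+\tfrac12u^{\mathrm T}f''u,$$

where $\zeta_N=\sqrt N(\nabla f(x^*;F_N)-f')$ converges in distribution to $\zeta$.

For fixed $u$, the mean of $\Psi_N(u)-\Phi_N(u)$ tends to zero by Taylor's formula. Its variance tends to zero by dominated convergence. Pointwise convergence in probability of concave functions is uniform on bounded sets [21]. Applied to $\Psi_N$ minus the linear part of $\Phi_N$, this shows that $\Psi_N-\Phi_N\to0$ in probability, uniformly on bounded sets.

Let $u_N$ maximize $\Phi_N$ on the tangent cone. On this cone $f'^{\mathrm T}u\le0$, so $|u_N|=O(|\zeta_N|)$. Also, $\Phi_N$ decreases at least quadratically away from $u_N$ on the cone. On any bounded set, the cone coincides with $\sqrt N(\mathscr X-x^*)$ for large $N$. By concavity of $\Psi_N$, its $o(1)$-maximizer $\sqrt N(\hat x^N-x^*)$ therefore differs from $u_N$ by $o_P(1)$.

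Pass to versions with $\zeta_N\to\zeta$ almost surely. Since $\Phi_N(u_N)\ge0$, the numbers $\sqrt Nf'^{\mathrm T}u_N$ are bounded, so every cluster point of $u_N$ lies in $\mathscr C$. Comparing $\Phi_N(u_N)$ with $\Phi_N(u)$ for $u\in\mathscr C$ shows that the cluster point is the stated maximizer. $\square$
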